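# THE MIRROR BAND: INFERENCE ON EVERY CHECKPOINT FROM THE VALIDATION CURVE ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap-Zoom learns the dependence between checkpoints from the matrix of per-example validation losses. We ask how much is lost when only the validation curve, the sequence of column means, is available. We construct a band from this curve that covers every checkpoint's risk at once, for every bounded loss law and sample size, and also under validation-based early stopping. Let $E$ be the largest realized validation error, with $m$ examples and losses in $[0,M]$. If the population risk curve has variation $O(M)$ and there are $\exp(O(\sqrt m))$ checkpoints, the band's width is at most $(1+o(1))(E+M\sqrt{\log m/m})$. Any band centered at the validation curve, including the bootstrap band, needs width $2E$ to cover. Both terms of our bound have optimal constants among bands computed from the curve. For tied independent checkpoints, the loss matrix cannot improve the first term. Coverage is finite-sample, while the gain in width is asymptotic.

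## 1 INTRODUCTION

A training run usually leaves behind one validation loss per checkpoint. The per-example losses behind this *validation curve* are seldom kept. Yet they appear essential for inference, because they show how strongly the checkpoints' errors are correlated.

Bootstrap-Zoom (B-Zoom; Anonymous, 2027) uses these losses in a multiplier bootstrap. It starts from a simultaneous *band*, a family of intervals covering all checkpoint risks at once, and then discounts checkpoints with large validation-loss gaps. In six of its seven experimental settings, most of the width saved over Bonferroni comes from the band. Its guarantee is asymptotic, needs variances bounded away from zero and $\log K=o(m^{1/5})$ for $K$ checkpoints, and does not extend to validation-based early stopping.

We ask whether this saving needs the loss matrix. One curve cannot identify a covariance, and the population risks are arbitrary. However, noise that varies from checkpoint to checkpoint makes the curve rough, and no fixed population curve can reliably cancel that roughness.

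The *mirror band* turns this observation into intervals. Reflect the validation curve through the unknown population curve. The reflected curve has nearly the same law as the observed one, so it stays in nearly the same strip. Each population risk is the midpoint of an observed value and its reflection. It therefore lies in an interval half as wide as the strip.

The paper has three main results.

- **Coverage.** The mirror band covers all risks with probability at least $1-\alpha$, for every $m$, $K$ and bounded loss law. Each interval uses only the curve observed so far, so the band remains valid under any stopping or selection rule (Theorem 1). B-Zoom's gap discounts can lose all coverage under early stopping (Proposition 4).
- **Width.** Under any dependence, the width is governed by the largest realized error $E$ and by the logarithm of the population curve's variation (Theorem 2). When $E$ dominates and $\log K=O(\sqrt m)$, the largest width is asymptotically at most half that of any covering band centered at the curve.
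- **Optimality.** No band computed from the curve improves either term. At tied independent checkpoints, no band computed from the full loss matrix is narrower to first order (Theorem 3).

## 2 SETUP AND METHOD

The method drags a strip along the validation curve, records how far the strip travels, and averages the curve with the strip.

### 2.1 BANDS FROM THE CURVE

We use the model of Anonymous (2027) and condition throughout on training. There are $K\ge2$ checkpoints in training order. The loss matrix $L$ has $m$ i.i.d. rows in $[0,M]^K$, with $M$ known. Their distribution, the *loss law*, is otherwise arbitrary. Write

$$\hat\mu_k=\frac1m\sum_{j=1}^m L_{jk},\qquad \mu_k=\mathbb E\hat\mu_k,\qquad \zeta_k=\hat\mu_k-\mu_k,\qquad E=\max_k|\zeta_k|.$$

A band $(I_k)_{k\le K}$ is *valid* if $\mathbb P(\mu_k\in I_k\text{ for all }k)\ge1-\alpha$ under every loss law, where $\alpha\in(0,1)$. It is *curve-only* if it depends on $L$ only through $\hat\mu$. Bands may use independent randomization. The *width* of a band is $W=\max_k|I_k|$.

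Two scales recur:

$$s=\frac{M}{2\sqrt m},\qquad \kappa=\frac{M\log K}{m}.$$

The first is the largest possible standard error of one $\hat\mu_k$. The second will pay for skewed losses.

### 2.2 THE MIRROR CURVE

The *mirror curve* is $\mu-\zeta=2\mu-\hat\mu$. If $\zeta$ is symmetric, it has the law of $\hat\mu$. The maximum and minimum of either curve over a fixed block of checkpoints fluctuate by only $O(s)$, however large the block is.

Suppose that $\hat\mu$ stays in $[f\pm\delta]$ on such a block. The mirror curve then stays there too, up to $O(s)$. Averaging the two curves places $\mu_k$ within $\delta/2+O(s)$ of $(\hat\mu_k+f)/2$, for all $k$ in the block.

Bounded losses need not be symmetric, so we use the damped reflection $\mu-\theta\zeta$. For a *slack* $\delta>0$, set $\theta=0$ if $\delta\le2\kappa$, and otherwise set

$$\theta=\frac{1-\lambda}{1+\lambda},\qquad \lambda=\sqrt{\frac{\kappa}{2\delta}}. \tag{1}$$

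Damping changes the half-width $\delta/2$ to

$$h(\delta)=\min\Big\{\delta,\ \frac\delta2+\sqrt{\frac{\kappa\delta}{2}}\Big\}.$$

### 2.3 FROM A TRACKER TO A BAND

Suitable blocks are unknown, so the strip must follow the data. Its center is the *tracker*

$$f_1=\hat\mu_1,\qquad f_k=\operatorname{median}\{\hat\mu_k-\delta,\ f_{k-1},\ \hat\mu_k+\delta\}. \tag{2}$$

The tracker moves only as far as needed to keep $|\hat\mu_k-f_k|\le\delta$. Its *travel* is $T_k=\sum_{i=2}^k|f_i-f_{i-1}|$.

We run one tracker for each slack $\delta=ls$, with $l=1,\dots,\lceil2\sqrt m\rceil$. For integers $q\ge1$, define

$$z_{l,q}=\sqrt{2\log\frac{3\,l(l+1)\,q(q+1)}{\alpha}},\qquad a_{l,q}=s\Big(\sqrt{2\log 2^{q+2}}+3z_{l,q}+1\Big).$$

For tracker $l$, let $q_k$ be the smallest $q\ge1$ with $T_k<2^qs$. The mirror band is

$$I_k=\bigcap_l I_k^{(l)},\qquad I_k^{(l)}=\Big[\frac{\theta\hat\mu_k+f_k}{1+\theta}\ \pm\ \big(h(\delta)+a_{l,q_k}\big)\Big]. \tag{3}$$

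A small slack shortens $h(\delta)$ but lengthens the travel. The intersection makes this tradeoff after seeing the curve.

### 2.4 COMPUTATION

> **Input.** $m$, $M$, $\alpha$, the checkpoint budget $K$, and the values $\hat\mu_1,\hat\mu_2,\dots$ as they arrive.
>
> 1. For each slack, compute $\theta$ and $h(\delta)$.
> 2. When $\hat\mu_k$ arrives, update each tracker by (2) and add its move to its travel.
> 3. Report the interval $I_k$ of (3).

Algorithm 1: The mirror band from a validation curve.

Algorithm 1 takes $O(\sqrt m)$ time per checkpoint and $O(\sqrt m)$ memory. It does no resampling.

## 3 COVERAGE GUARANTEE

The guarantee has no approximation error and no condition on the variances or the checkpoint count.

**Theorem 1** (Coverage for every bounded loss law). *For every $m\ge1$, $K\ge2$ and loss law on $[0,M]^K$, the mirror band satisfies*

$$\mathbb P(\mu_k\in I_k\text{ for all }k\le K)\ge1-\alpha .$$

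**How the proof handles a data-dependent strip.** The sample chooses the strip, so the fixed-block argument of Section 2.2 does not apply directly. Appendix A repairs it in four steps.

1. The tracker is a Lipschitz function of the curve, so its oscillation on any fixed block concentrates.
2. The loss law determines a partition into maximal blocks on which the tracker's expected oscillation is small. The method never needs to know this partition.
3. Most completed blocks add at least $s$ to the travel. The observed travel therefore bounds the number of blocks entered so far.
4. A reflection inequality confines the damped mirror curve on each block. A union bound over the blocks entered finishes the proof.

**Scope of Theorem 1.** The interval $I_k$ depends on the data only through $\hat\mu_1,\dots,\hat\mu_k$. Stopping training on the basis of validation losses truncates the band without changing it. The interval at any checkpoint chosen from a stopped run therefore has coverage at least $1-\alpha$. Validation must not otherwise affect training, for example through the learning rate.

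The same proof covers $\hat\mu\sim N(\mu,\Sigma)$ with unknown $\Sigma$ and $\Sigma_{kk}\le s^2$. There one takes $\theta=1$ and $h(\delta)=\delta/2$ (Appendix A.3).

## 4 WIDTH

### 4.1 THE TWO TERMS OF THE WIDTH

The next bound holds on every realization.

**Theorem 2** (Width). *Fix $k\le K$ and any $g\in[0,M]^k$, which may depend on the data. Put $D=\max_{i\le k}|\hat\mu_i-g_i|$ and $V=\sum_{i=2}^k|g_i-g_{i-1}|$. For an absolute constant $C$,*

$$|I_k|\le\min\{2D,\ D+\sqrt{2\kappa D}\}+2s\sqrt{2\log(1+V/s)}+Cs\sqrt{\log\frac{(2+D/s)\log(3+V/s)}{\alpha}} .$$

*In particular, fix $\alpha$, let $m\to\infty$, and suppose that $\log K=O(\sqrt m)$ and that $\mu$ has total variation $O(M)$. Then, uniformly over realizations,*

$$W\le(1+o(1))\Big(E+M\sqrt{\frac{\log m}{m}}\Big). \tag{4}$$

Every monotone or U-shaped risk curve has variation at most $2M$. If the risks jitter around a slowly varying trend, the theorem can be applied with that trend as $g$.

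A band centered at $\hat\mu$ covers only if its width is at least $2E$. This applies to the bootstrap band and to a centered band calibrated with the true covariance. Bound (4) halves this width whenever $E$ is its dominant term. For arbitrarily large $K$, Theorem 2 still gives the leading term $2E$.

Dependence enters only through $E$. For example, $K$ identical checkpoints have $W=O_P(s)$, whereas a union bound gives width of order $s\sqrt{\log K}$.

### 4.2 WHAT THE LOSS MATRIX IS WORTH

**Theorem 3** (Lower bounds). *Fix $\alpha<1/2$ and $\varepsilon\in(0,1)$.*

*(a) Every valid curve-only band satisfies $\mathbb P(W\ge E)\ge1-2\alpha$ under every loss law.*

*(b) Let $m\to\infty$, let $V=V_m\le M$ satisfy $V/s\to\infty$, and put $n=\lfloor(V/s)/\log(V/s)\rfloor$. Let $Q_m$ be any loss law for $J=J_m$ checkpoints with equal risks, and put $K=nJ$. For every valid curve-only band there is a loss law under which*

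$$\mathbb P\Big(W\ge E+2(1-\varepsilon)s\sqrt{2\log(V/s)}\Big)\ge1-2\alpha-o(1).$$

*This law has a non-increasing risk curve with variation at most $V$. Its error vector consists of $n$ identical copies of an error vector from $Q_m$, scaled by $\varepsilon/4$.*

*(c) Let $K\to\infty$ with $\log K=o(m)$, and let all losses be independent and uniform on $\{0,M\}$. Every valid band, including one that uses $L$, satisfies*

$$\mathbb P\big(W\ge(1-\varepsilon)s\sqrt{2\log K}\big)\ge1-\alpha-o(1).$$

Part (a) shows that the first term of (4) is necessary under every loss law. In part (b) the law $Q_m$ is arbitrary, so the two terms must add whatever their relative size. At $V=M$ the second term is $(1-\varepsilon+o(1))M\sqrt{\log m/m}$, which matches (4).

The second term is the price of discarding the matrix. With $J=1$, the columns in part (b) differ by constants. The bootstrap detects this and returns a band of width $O(s)$, which no valid curve-only band can do.

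In part (c) the matrix gives no first-order gain. Hoeffding's inequality and Theorem 2 give the mirror band width at most $(1+o_P(1))s\sqrt{2\log K}$. This is half the width of the Hoeffding union-bound band, and part (c) shows that it is optimal.

### 4.3 WHERE GAP DISCOUNTS FAIL

The mirror band does not discount checkpoints with large gaps, so B-Zoom can be narrower at a clear winner. Those discounts are unsafe under early stopping, even when the joint tail is known.

We recall the construction at unit standard errors. For a candidate risk $t$, B-Zoom gives checkpoint $j$ the discount $y_j=(\hat\mu_j-t)_+/3$. The selected checkpoint $\hat k$ and one reference checkpoint receive discount zero. The radius is the smallest $r$ with $\mathbb P(\exists j:|\zeta'_j|>\max\{r,y_j\})\le\alpha$, for a fresh error vector $\zeta'$. The value $t$ is accepted if $|\hat\mu_{\hat k}-t|$ is at most the largest such radius over a set of plausible references.

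**Proposition 4** (Early stopping defeats gap discounts). *Let $\hat\mu_k=-k\Delta+\zeta_k$ with i.i.d. standard Gaussian errors and $K=\lceil e^{0.27\Delta^2}\rceil$. Stop at the first increase of the curve, and apply B-Zoom with the known tail to the checkpoints seen. As $\Delta\to\infty$, the probability that the hull of its accepted set contains $\mu_{\hat k}$ tends to zero.*

Earlier checkpoints have large gaps at the stopping time, but each of them had its own chance to end the run. The travel in (3) accounts for these chances.

## 5 RELATED WORK AND DISCUSSION

The zoom correction needs a bound on the joint tail of the errors (Zrnic & Fithian, 2025), and conditional and hybrid intervals need their covariance (Andrews et al., 2024). B-Zoom estimates the tail from per-example losses, using the Gaussian approximations of Chernozhukov et al. (2022). Painsky (2026) also uses per-example losses, to obtain finite-sample confidence sets for the best candidate. Shi & Barber (2026) allow an unknown Gaussian covariance and adapt to the number of plausible winners. When no gap is large, their interval reverts to the simultaneous interval for independent errors. The mirror band adapts to dependence without estimating a covariance or observing individual losses.

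The closest idea is due to Davies (1987), who approximates the tail of a smooth Gaussian process's maximum from the total variation of the observed path. That calculation is made under a zero-mean null hypothesis and is approximate. Theorem 1 allows an arbitrary mean, rough paths and non-Gaussian errors. Genovese & Wasserman (2008) show that a band valid for all Gaussian mean vectors has width of order at least $\sqrt{\log K}$ standard errors, even at simple means. Theorems 2 and 3(c) identify the constant at a flat mean in the bounded-loss model. To our knowledge, neither the halving under unknown dependence nor the price of discarding the loss matrix has been established before.

Several tools are borrowed. The tracker is the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989), and its travel is closely related to truncated variation (Łochowski & Miłoś, 2013). Both parts of Lemma 5 are classical. Blum & Hardt (2015) also control overfitting with an estimate that moves only when forced to. Reflecting noise is the antithetic device of Hammersley & Morton (1956). Lemma 6 combines Lindeberg replacement for a soft maximum (Chatterjee, 2005) with the self-concordance bounds of Bach (2010). Theorem 3(c) uses an undetectable sparse mixture of the kind studied by Donoho & Jin (2004).

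**Discussion.** The lower-order constants are large. At $\alpha=0.1$ the margin $a_{l,q}$ exceeds $12s$, while the Hoeffding union-bound radius at $K=3000$ is $4.7s$. The mirror band therefore does not improve on B-Zoom at the sizes of its experiments, and we report no experiments. The results determine the leading terms of the optimal width. Reducing the margin enough for moderate $K$ remains open.

## GUIDE TO THE APPENDIX

| Claim | Supporting material |
|---|---|
| Coverage (Theorem 1) | Appendices A.1–A.3 |
| Width (Theorem 2) | Appendix A.4 |
| Lower bounds (Theorem 3) | Appendices B.1 and B.2 |
| Failure of gap discounts (Proposition 4) | Appendix B.3 |

## A PROOFS OF THE GUARANTEES

### A.1 CONCENTRATION AND THE TRACKER

Changing one validation row moves $\hat\mu$ by at most $M/m$ in the supremum norm. Let $\Psi$ be a fixed function that is $c$-Lipschitz for this norm. The bounded-differences inequality (McDiarmid, 1989) gives, for either sign and every $x\ge0$,

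$$\mathbb P\big(\pm\{\Psi(\hat\mu)-\mathbb E\Psi(\hat\mu)\}\ge cxs\big)\le e^{-x^2/2}. \tag{5}$$

For a set $B$ of checkpoints, write $\operatorname{osc}_Bf=\max_Bf-\min_Bf$.

**Lemma 5** (Tracker). *Fix a slack $\delta$.*

*(i) Each $f_k$ is a 1-Lipschitz function of $\hat\mu$ in the supremum norm.*

*(ii) If $|\hat\mu_i-g_i|\le\delta$ for all $i\le k$, then $T_k\le|\hat\mu_1-g_1|+\sum_{i=2}^k|g_i-g_{i-1}|$.*

*Proof.* The median of three numbers is 1-Lipschitz in the supremum norm, so (i) follows by induction.

For (ii), $f_i$ is the projection of $f_{i-1}$ onto an interval that contains $g_i$. It therefore lies between $f_{i-1}$ and $g_i$, and

$$|f_i-f_{i-1}|+|f_i-g_i|=|f_{i-1}-g_i|\le|f_{i-1}-g_{i-1}|+|g_i-g_{i-1}|.$$

Summing over $i=2,\dots,k$ proves (ii). □

### A.2 REFLECTION WITHOUT SYMMETRY

**Lemma 6** (Damped reflection). *For every fixed nonempty set $B$ of checkpoints and every $\theta\in[0,1)$,*

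$$\mathbb E\max_B(\mu-\theta\zeta)\le\mathbb E\max_B\hat\mu+\frac{\theta\kappa}{1-\theta},\qquad \mathbb E\min_B(\mu-\theta\zeta)\ge\mathbb E\min_B\hat\mu-\frac{\theta\kappa}{1-\theta}.$$

*Proof.* At $\theta=0$ this is Jensen's inequality, so let $\theta>0$. We prove the first bound. The second follows from the same argument with $\mu$ and $\zeta$ negated.

Restrict all vectors to $B$, and write $\zeta=\sum_j\xi_j$ with $\xi_j=(L_{j\cdot}-\mu)/m$. The $\xi_j$ are independent and centered. Any two coordinates of $\xi_j$ differ by at most $R=2M/m$. Put

$$\beta=\frac{2(1-\theta)}{\theta R},\qquad F(x)=\frac1\beta\log\sum_{k\in B}e^{\beta x_k}.$$

*Step 1. The curvature of $F$ changes slowly along a row.* Fix $x$ and a vector $v$ whose coordinates differ by at most $R$. Let $p_k$ be probabilities proportional to $e^{\beta x_k}$, and set

$$\Lambda(u)=\log\sum_kp_k\,e^{u(v_k-\langle p,v\rangle)}.$$

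For every real $c$,

$$F(x+cv)=F(x)+c\langle p,v\rangle+\Lambda(c\beta)/\beta. \tag{6}$$

We have $\Lambda(0)=\Lambda'(0)=0$. The derivatives $\Lambda''(u)$ and $\Lambda'''(u)$ are the second and third central moments of $v_k$ under exponentially tilted probabilities. Hence $|\Lambda'''|\le R\Lambda''$, and

$$\Lambda''(0)e^{-R|u|}\le\Lambda''(u)\le\Lambda''(0)e^{R|u|}.$$

Integrating twice gives, with $\gamma=\Lambda''(0)/R^2$,

$$\gamma\big(e^{-R|u|}-1+R|u|\big)\le\Lambda(u)\le\gamma\big(e^{R|u|}-1-R|u|\big). \tag{7}$$

*Step 2. We show $\Lambda(-\theta\beta)\le\Lambda(\beta)$.* The elementary bound $e^{-w}\ge(2-w)/(2+w)$ for $w\ge0$ implies

$$e^w-1-w\le\frac{w^2}{2-w}\quad(0\le w<2),\qquad e^{-w}-1+w\ge\frac{w^2}{2+w}\quad(w\ge0).$$

Take $w=\theta\beta R=2(1-\theta)$, so that $\beta R=w/\theta$. By (7),

$$\Lambda(-\theta\beta)\le\frac{\gamma w^2}{2-w}=\frac{\gamma w^2}{2\theta}=\frac{\gamma(w/\theta)^2}{2+w/\theta}\le\Lambda(\beta).$$

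*Step 3. Replace the rows one at a time.* Apply (6) with $v=\xi_j$. The linear term has mean zero, so Step 2 gives $\mathbb EF(x-\theta\xi_j)\le\mathbb EF(x+\xi_j)$ for every fixed $x$. Conditioning on the other rows, for $j=1,\dots,m$ in turn, yields

$$\mathbb EF(\mu-\theta\zeta)\le\mathbb EF(\mu+\zeta).$$

Finally, $\max_Bx\le F(x)\le\max_Bx+(\log K)/\beta$, and $(\log K)/\beta=\theta\kappa/(1-\theta)$. □

### A.3 PROOF OF THEOREM 1

Fix $l$ and $q$. Write $\delta=ls$, $n=2^q$, $z=z_{l,q}$, $p=e^{-z^2/2}$ and $\tau=(2z+1)s$. Steps 1 to 4 show that, with probability at least $1-3p$,

$$\Big|\mu_k-\frac{\theta\hat\mu_k+f_k}{1+\theta}\Big|\le h(\delta)+a_{l,q}\qquad\text{for every $k$ with }T_k<ns. \tag{8}$$

*Step 1. The loss law fixes a partition.* Let $B_1$ be the longest block of consecutive checkpoints that starts at 1 and has $\mathbb E\operatorname{osc}_{B_1}f\le\tau$. Start $B_2$ at the next checkpoint and continue in the same way. A singleton has oscillation zero, so this partitions the path into nonrandom blocks.

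For each block except the last, let $B_i^+$ be $B_i$ together with the next checkpoint. By maximality, $\mathbb E\operatorname{osc}_{B_i^+}f>\tau$.

*Step 2. With probability at least $1-2p$, every $k$ with $T_k<ns$ lies in the first $2n$ blocks.* This is immediate if there are at most $2n$ blocks, so suppose there are more.

By Lemma 5(i), each oscillation is 2-Lipschitz in $\hat\mu$. Inequality (5) therefore gives $\mathbb P(\operatorname{osc}_{B_i^+}f<s)\le p$ for $i\le2n$. By Markov's inequality, with probability at least $1-2p$ at most $n$ of these events occur. At least $n$ of the oscillations are then at least $s$.

The blocks $B_i^+$ share no step of the path. Hence every $k$ after $B_{2n}$ has

$$T_k\ge\sum_{i\le2n}\operatorname{osc}_{B_i^+}f\ge ns.$$

*Step 3. With probability at least $1-p$, the damped mirror curve stays near the strip on the first $2n$ blocks.* For such a block $B$, define

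$$\Psi_B^\pm=\max_{k\in B}\ \pm(\mu_k-\theta\zeta_k-f_k).$$

Lemma 6 and the bound $\hat\mu_k\le f_k+\delta$ give

$$\mathbb E\Psi_B^+\le\mathbb E\max_B\hat\mu+\frac{\theta\kappa}{1-\theta}-\mathbb E\min_Bf\le\delta+\tau+\frac{\theta\kappa}{1-\theta}.$$

The second half of Lemma 6 and $\hat\mu_k\ge f_k-\delta$ give the same bound on $\mathbb E\Psi_B^-$.

Both functions are $(1+\theta)$-Lipschitz in $\hat\mu$. Apply (5) with $x=\sqrt{2\log(4n)}+z$, for which $e^{-x^2/2}\le p/(4n)$. Take a union bound over two signs and at most $2n$ blocks. With probability at least $1-p$, every $k$ in these blocks satisfies

$$|\mu_k-\theta\zeta_k-f_k|\le\delta+\frac{\theta\kappa}{1-\theta}+\tau+(1+\theta)xs. \tag{9}$$

*Step 4. Solve for the risk.* The left side of (9) equals $|(1+\theta)\mu_k-\theta\hat\mu_k-f_k|$. Divide by $1+\theta$. The last two terms contribute at most $\tau+xs=a_{l,q}$.

If $\delta\le2\kappa$, then $\theta=0$ and the first two terms contribute $\delta=h(\delta)$. Otherwise (1) gives

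$$\frac{\delta}{1+\theta}+\frac{\theta\kappa}{1-\theta^2}=\frac{(1+\lambda)\delta}{2}+\frac{(1-\lambda^2)\kappa}{4\lambda}\le\frac\delta2+\sqrt{\frac{\kappa\delta}{2}}=h(\delta).$$

Together with Step 2, this proves (8).

*Step 5. Sum over slacks and travel levels.* The failure probabilities total at most

$$\sum_{l,q\ge1}\frac{\alpha}{l(l+1)q(q+1)}=\alpha.$$

Outside these failures, (8) holds for all $l$ and $q$. Taking $q=q_k$ gives $\mu_k\in I_k^{(l)}$ for every $k$ and $l$. □

**The Gaussian model.** If $\hat\mu\sim N(\mu,\Sigma)$ with $\Sigma_{kk}\le s^2$, then (5) is the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.6). By symmetry, Lemma 6 holds at $\theta=1$ with no remainder. The proof then gives $h(\delta)=\delta/2$, and $l$ may range over all positive integers.

### A.4 PROOF OF THEOREM 2

*Step 1. Choose the slack.* Take $l=\max\{1,\lceil D/s\rceil\}$. This value is available because $D\le M=2s\sqrt m$, and it gives $D\le\delta\le D+s$. Lemma 5(ii) yields $T_k\le D+V$, so

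$$2^{q_k}\le2\max\{1,T_k/s\}\le2(1+V/s)(1+D/s).$$

*Step 2. Bound the half-width.* The function $h$ is increasing and concave, with $h(0)=0$ and $h(s)\le s$. Hence $h(\delta)\le h(D)+s$. Step 1 gives

$$\sqrt{2\log2^{q_k+2}}\le\sqrt{2\log(1+V/s)}+\sqrt{2\log\{8(1+D/s)\}}.$$

It also gives $l+1\le2+D/s$ and $q_k+1\le C(2+D/s)\log(3+V/s)$, so that

$$z_{l,q_k}^2\le C\log\frac{(2+D/s)\log(3+V/s)}{\alpha}.$$

Substituting into $|I_k|\le2h(\delta)+2a_{l,q_k}$ proves the first claim.

*Step 3. Take $g=\mu$.* Then $D\le E$ and $V/s=O(\sqrt m)$. The second term of the bound is at most $(1+o(1))M\sqrt{\log m/m}$.

Fix $\eta>0$. We have $\sqrt{2\kappa E}\le\eta E+\kappa/(2\eta)$, and $\kappa=O(s)$. The last term of the bound is at most $\eta E+C_{\eta,\alpha}s+O(s\sqrt{\log\log m})$. Letting $m\to\infty$ and then $\eta\downarrow0$ proves (4). □

## B PROOFS OF THE LOWER BOUNDS

In Appendices B.1 and B.2 we rescale so that $M=1$ and $s=1/(2\sqrt m)$.

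### B.1 HIDDEN SIGNS

Let $S_1,\dots,S_n$ be i.i.d., equal to each of $\pm1$ with probability $\pi\le1/3$ and to zero otherwise. Given these signs, draw $n$ independent columns, where column $i$ has $m$ i.i.d. Bernoulli$(1/2+S_i\rho)$ entries and $\rho=rs$. Write $\bar A_i$ for its mean. Call $i$ *central* if $|\bar A_i-1/2|\le2s$.

**Lemma 7** (Hidden signs). *Suppose that $r\to\infty$, $r=o(\sqrt m)$, and $n\pi e^{-(1+\eta)r^2/2}\to\infty$ for a fixed $\eta>0$. Then more than $n/5$ indices are central with probability tending to one.*

*Let $U_1,\dots,U_n$ be sets computed from the columns and independent randomness, with $\mathbb P(S_i\rho\in U_i\text{ for all }i)\ge1-\alpha$. With probability at least $1-\alpha-o(1)$, all but at most $n/20$ central indices have $\{-\rho,\rho\}\subseteq U_i$.*

*Proof. Step 1. Many indices are central.* Given $S_i=0$, the mean $\bar A_i$ has standard deviation $s$. By Chebyshev's inequality, each index is central with probability at least $\frac13\cdot\frac34=\frac14$. These events are independent and $n\to\infty$, which proves the first claim.

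*Step 2. A central index may hide either sign.* At $\bar A_i=1/2+x$, the likelihood ratio of $S_i=\pm1$ against $S_i=0$ is

$$\ell_\pm=(1-4\rho^2)^{m/2}\Big(\frac{1+2\rho}{1-2\rho}\Big)^{\pm mx}.$$

Here $4\rho^2=r^2/m\to0$. Uniformly over $|x|\le2s$, we get $\log\ell_\pm=-(1+o(1))r^2/2+O(r)$. Eventually both ratios lie in $[e^{-(1+\eta)r^2/2},1]$. Each nonzero sign then has posterior probability at least $p_0=\pi e^{-(1+\eta)r^2/2}$.

*Step 3. Coverage forces both signs into most sets.* Given the columns and the independent randomness, the signs are independent. If more than $n/20$ central sets omit $\rho$ or $-\rho$, the conditional coverage is at most $(1-p_0)^{n/20}=o(1)$. This event therefore has probability at most $\alpha+o(1)$. □

### B.2 PROOF OF THEOREM 3

**Part (a).** For $x\in[0,1]^K$, consider the loss law whose rows all equal $x$. Its validation curve and its risk curve both equal $x$. By validity, the band computed from $x$ contains $x$ with probability at least $1-\alpha$ over its own randomization.

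Under any loss law, the band therefore contains both $\hat\mu$ and $\mu$ with probability at least $1-2\alpha$. On this event, $|I_k|\ge|\zeta_k|$ for every $k$. □

**Part (b).** Put $a=\varepsilon/4$. Take the columns of Lemma 7 with $\pi=1/3$ and $r=(1-a)\sqrt{2\log n}$. The lemma's conditions hold because $n\to\infty$ and $n\le2\sqrt m$ eventually.

*Step 1. Build a staircase.* Let $A_i$ denote an entry of column $i$. Independently draw rows $H\sim Q_m$, with common risk $\nu$ and column means $\bar H_u$. Index the checkpoints by $(i,u)\in[n]\times[J]$ in lexicographic order. Give checkpoint $(i,u)$ the loss

$$(1-2a)A_i+aH_u+ab_i,\qquad b_i=V(n-i)/n, \tag{10}$$

which lies in $[0,1]$. The validation curve is a function of $(\bar A,\bar H)$. Let $u^*$ maximize $|\bar H_u-\nu|$.

*Step 2. The band must cover two explanations of the same curve.* Define

$$U_i=\{t:(1-2a)(\tfrac12+t)+a\nu+ab_i\in I_{(i,u^*)}\},$$

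and define $U_i'$ in the same way with $\bar H_{u^*}$ in place of $\nu$.

Validity under (10), for each value of the signs, shows that the sets $U_i$ meet the coverage hypothesis of Lemma 7. The sets $U_i'$ meet it too. Indeed, given the signs and $\bar H$, the curve has the distribution produced by replacing each $H_u$ in (10) with the constant $\bar H_u$. The band is curve-only and is valid under that loss law.

Apply Lemma 7 to both families. They exclude at most $n/10$ of the more than $n/5$ central indices. With probability at least $1-2\alpha-o(1)$, some $i$ therefore has $\pm\rho\in U_i\cap U_i'$. In that case

$$W\ge a\max_u|\bar H_u-\nu|+2(1-2a)\rho. \tag{11}$$

*Step 3. Freeze the staircase.* By (5) and a union bound, $\max_i|\bar A_i-1/2|\le4s\sqrt{\log n}$ with probability tending to one. Hence some value $x$ of $\bar A$ satisfies this bound and gives (11) conditional probability at least $1-2\alpha-o(1)$.

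Replace each $A_i$ in (10) by the constant $x_i$. Under this loss law, the curve has its earlier conditional distribution given $\bar A=x$. So (11) holds with probability at least $1-2\alpha-o(1)$.

*Step 4. The frozen law has the stated properties.* Its errors are $\zeta_{(i,u)}=a(\bar H_u-\nu)$, so the first term of (11) equals $E$. Its risks are $(1-2a)x_i+a\nu+ab_i$.

Each step of $ab_i$ has size $aV/n\ge as\log(V/s)$, which eventually exceeds $8s\sqrt{\log n}$. The risks are then non-increasing, with variation at most $aV+8s\sqrt{\log n}\le V$.

Finally, $(1-2a)(1-a)\ge1-3\varepsilon/4$ and $\log n\sim\log(V/s)$. The second term of (11) is therefore eventually at least $2(1-\varepsilon)s\sqrt{2\log(V/s)}$. □

**Part (c).** *Step 1. The band is wide under a sparse mixture.* Apply Lemma 7 with

$$n=K,\qquad\pi=K^{-3/4},\qquad r=(1-\varepsilon)\sqrt{(\log K)/2},\qquad U_k=I_k-\tfrac12.$$

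Its conditions hold because $\log K=o(m)$ and, for small $\eta$,

$$K\pi e^{-(1+\eta)r^2/2}=K^{\{1-(1+\eta)(1-\varepsilon)^2\}/4}\to\infty.$$

Under the mixture over signs, $W\ge2\rho=(1-\varepsilon)s\sqrt{2\log K}$ with probability at least $1-\alpha-o(1)$.

*Step 2. The mixture is undetectable from $L$.* Against a fair column, one column of the mixture has likelihood ratio $1+\pi(\ell_++\ell_--2)$. Under the fair law, $\mathbb E\ell_\pm=1$ and $\mathbb E\ell_\pm^2=(1+4\rho^2)^m\le e^{r^2}$. This likelihood ratio therefore has variance at most $4\pi^2e^{r^2}$.

The $\chi^2$ divergence between the two laws of $L$ is at most $(1+4\pi^2e^{r^2})^K-1$. It tends to zero because

$$K\pi^2e^{r^2}=K^{\{(1-\varepsilon)^2-1\}/2}\to0.$$

The total variation distance tends to zero as well, so the conclusion of Step 1 holds under the fair law. □

### B.3 PROOF OF PROPOSITION 4

Write $\bar\Phi$ for the standard Gaussian tail.

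*Step 1. The run stops at a large error.* Each of $\lfloor K/2\rfloor$ disjoint consecutive pairs shows an increase, independently, with probability $\bar\Phi(\Delta/\sqrt2)=e^{-(1+o(1))\Delta^2/4}$. An increase therefore occurs with probability tending to one.

Also $\max_k|\zeta_k|\le3\Delta/4$ with probability at least $1-2Ke^{-9\Delta^2/32}\to1$. Work on both events. If the first increase is from $k$ to $k+1$, then $\hat k=k$ and

$$\zeta_k<\zeta_{k+1}-\Delta\le-\Delta/4.$$

*Step 2. The radius stays bounded.* Every radius is at most $\sqrt{2\log(2K/\alpha)}$, which is below $\Delta$ for large $\Delta$. Every accepted $t$ thus satisfies $t\le\hat\mu_k+\Delta\le\mu_k+3\Delta/4$.

At such $t$, checkpoint $k-i$ with $i\ge2$ has discount at least $(i-3/2)\Delta/3$, unless it is the reference. This leaves at most four checkpoints: $k-1$, $k$, $k+1$ and the reference. At $r_0=\bar\Phi^{-1}(\alpha/10)$, the tail that defines the radius is at most

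$$8\bar\Phi(r_0)+2\sum_{i\ge2}\bar\Phi\big((i-3/2)\Delta/3\big)=0.8\,\alpha+o(1).$$

For large $\Delta$, the accepted set therefore lies in $[\hat\mu_k\pm r_0]$. By Step 1, $\mu_k>\hat\mu_k+\Delta/4$ lies outside this interval. □
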